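# How Much Independence Does Differential Privacy Need to Bound Membership Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Humphries et al. showed that the guarantee of Differential Privacy (DP) against Membership Inference Attacks (MIAs) can fail on dependent data, even in a *fair* experiment, where one member is distributed like one non-member. We ask whether the guarantee returns when any $k$ of the $n$ members are distributed exactly like $k$ independent non-members.

For all $2\le k\le n$, $0<\varepsilon\le1$ and $0\le\delta\le1$, we determine the worst-case membership advantage against $(\varepsilon,\delta)$-DP learning up to universal constant factors. Very little dependence can be enough to break the guarantee. With $\varepsilon=1$ and $\delta=10^{-5}$, the advantage is below 0.463 on independent samples, yet it can approach 0.9 when every $n-16$ samples are independent. We also find a sharp threshold. Let $\Lambda=\min\{\ln(1+\varepsilon/\delta),\lfloor k/2\rfloor\ln(n/k)\}$. As $\varepsilon\to0$ and $\Lambda\to\infty$, the worst-case advantage jumps from 0 to 1 at $\varepsilon(n-k)=\Lambda$. The lower bounds rest on a map that preserves adjacency and turns a suitable $k$-wise independent training set into $n-k-1$ copies of any chosen summary of it.

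## 1 Introduction

An MIA tries to decide whether a sample was used to train a model. When the training samples are independent and identically distributed (IID), Humphries et al. [9] prove that $(\varepsilon,\delta)$-DP training limits the advantage of every attack to

$$\mathtt{Adv}\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}.\tag{1}$$

They then break this bound with dependent data. To exclude trivial counterexamples, they impose a fairness requirement: a member and a non-member must have the same distribution. As a general remedy, they point to dividing the privacy parameters by $n$.

The dependence in their counterexample is visible in two samples, since all members come from one subpopulation. One might therefore hope that fairness for pairs, or for larger groups, restores a bound like (1). We call an experiment *$k$-fair* if $k$ members are distributed like $k$ independent non-members. The original requirement is $k=1$, and the IID assumption is $k=n$.

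Let $\mathtt{Adv}^*$ be the supremum of the advantage over $k$-fair experiments, $(\varepsilon,\delta)$-DP learners and attacks. Write

$$d=n-k,\qquad k'=2\lfloor k/2\rfloor,\qquad \delta_t=\delta\,\frac{e^{\varepsilon t}-1}{e^\varepsilon-1},\qquad F(L)=\frac{\min\{L,\sqrt L,\sqrt k\}}{\sqrt n}\,e^{L/k'}.$$

Our main result is that, for $2\le k\le n$, $0<\varepsilon\le1$ and $0\le\delta\le1$,

$$\boxed{\ \mathtt{Adv}^*=\Theta\big(\min\{1,\ \varepsilon+\delta_{d+1}+F(\varepsilon d)\}\big)\ }\tag{2}$$

with universal constants.

It is known that an approximately private algorithm can reveal a dataset drawn from an error-correcting code [5, 14]. Such arguments lose a constant factor in the product of $\varepsilon$ and the code's distance. That product appears in the exponents of (2), so we need a construction without this loss.

Our contributions are as follows:

- We prove the upper bound in (2) for every $k$-fair experiment (Theorem 3.1).
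- We show that $k$-wise independent data can be converted into $n-k-1$ identical records at no cost in privacy. This number is optimal to within an additive 2 (Theorem 4.1).
- We use this conversion to prove the lower bound in (2) (Theorem 5.1).
- For $\varepsilon\to0$ and $\Lambda\to\infty$, we locate the point where protection collapses, including its leading constant (Theorem 5.2).

## 2 Preliminaries

Table 1 collects our notation. Throughout, $2\le k\le n$, $0<\varepsilon\le1$ and $0\le\delta\le1$. Spaces are standard Borel, and implicit constants are universal unless we say otherwise.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $S=(z_1,\dots,z_n)$ | Training set |
| $\boldsymbol{\mathcal D}$, $\mathcal D$ | Joint distribution of $S$; average of its marginals |
| $A$, $a$ | Learning algorithm; trained model |
| $k$, $d$ | Order of fairness; $d=n-k$ |
| $\delta_t$ | Value of $\delta$ for groups of size $t$ |
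| $x_+$ | $\max\{x,0\}$ |

### 2.1 Membership Inference Attacks

We use the non-IID experiment of [9], which extends that of Yeom et al. [17].

> **Algorithm 1: Membership experiment**
> 1. Sample $S\sim\boldsymbol{\mathcal D}$, shuffle it, and train $a=A(S)$.
> 2. Flip a fair coin to draw either a member $z\sim S$ or an independent non-member $z\sim\mathcal D$.
> 3. The attack, knowing $A$ and $\boldsymbol{\mathcal D}$, receives $(a,z)$ and guesses the coin.

The advantage is the true positive rate minus the false positive rate. By appending the attack's coins to the model, we can write its decision as $f(a,z)\in\{0,1\}$, where 1 means "member". Put

$$p_a=\mathbb E_{z\sim\mathcal D}f(a,z),\qquad \xi(a,z)=f(a,z)-p_a.$$

Because of the shuffle, we may assume that $S$ is exchangeable and that $A$ ignores order. Hence

$$\mathtt{Adv}=\mathbb E\,\xi(a,z_i)\quad\text{for every }i.\tag{3}$$

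**Definition 2.1** (Fairness of Order $k$). The experiment is *$k$-fair* if $k$ members drawn from $S$ without replacement have distribution $\mathcal D^k$. Equivalently, the shuffled training set is $k$-wise independent.

### 2.2 Differential Privacy

**Definition 2.2** ($(\varepsilon,\delta)$-DP [8]). Two datasets are *adjacent* if one is obtained from the other by replacing at most one entry. An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr(A(S)\in E)\le e^\varepsilon\Pr(A(S')\in E)+\delta$ for all adjacent $S,S'$ and all events $E$.

Iterating gives *group privacy*. If $S$ and $S'$ differ in at most $t$ entries and $0\le g\le c$, then

$$\mathbb E\,g(A(S))\le e^{\varepsilon t}\,\mathbb E\,g(A(S'))+c\,\delta_t.\tag{4}$$

If instead $-1\le g\le1$, we can apply (4) to $g_+$ and, in the opposite direction, to $(-g)_+$. Subtracting gives

$$\mathbb E\,g(A(S))\le e^{-\varepsilon t}\,\mathbb E\,g(A(S'))+2\sinh(\varepsilon t)\,\mathbb E\,g(A(S'))_++2\delta_t.\tag{5}$$

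## 3 Upper Bounds on Membership Inference in $k$-Fair Experiments

We first need a tail bound for IID samples. It is a variant of the generalization theorem of Bassily et al. [2], and we prove it one sample at a time, in the spirit of [16].

**Lemma 3.1.** *Let $a$ be the output of an $(\varepsilon,\delta)$-DP algorithm on $(z_1,\dots,z_k)\sim\mathcal D^k$, and let $Y=\frac1k\sum_{i\le k}\xi(a,z_i)$. For $\lambda>0$, $s\ge0$ and $\mu=e^{\varepsilon+\lambda}-1$,*

$$\mathbb E(Y-\mu-s)_+\le\frac{e^{-\lambda ks}}{\lambda k}+\delta.$$

*Proof.* Let $\phi(x)=\ln(1+e^{\lambda x})$ and $x_j=\sum_{i\le j}(\xi(a,z_i)-\mu)-ks$. Fix $j\ge1$, and put

$$y=x_{j-1}-p_a-\mu,\qquad \Delta=\phi(y+1)-\phi(y)\in[0,\lambda].$$

Then $\phi(x_j)=\phi(y)+\Delta f(a,z_j)$, and $\Delta$ is a function of $a,z_1,\dots,z_{j-1}$. Comparing with a model trained with an independent copy in place of $z_j$, (4) gives

$$\mathbb E[\Delta f(a,z_j)]\le e^\varepsilon\,\mathbb E[\Delta p_a]+\lambda\delta.$$

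Moreover, $\Delta=\ln\big(1+(e^\lambda-1)\phi'(y)/\lambda\big)\le e^\lambda\phi'(y)$. Since $p_a\le1$ and $\phi$ is convex,

$$\phi(y)+e^\varepsilon p_a\Delta\le\phi(y)+(p_a+\mu)\phi'(y)\le\phi(x_{j-1}).$$

Thus $\mathbb E\phi(x_j)\le\mathbb E\phi(x_{j-1})+\lambda\delta$. Sum over $j$, and use $\phi(x_0)\le e^{-\lambda ks}$ and $\phi(x_k)\ge\lambda k(Y-\mu-s)_+$. □

**Theorem 3.1** (Upper Bound). *For $2\le k\le n$, $0<\varepsilon\le1$ and $0\le\delta\le1$,*

$$\mathtt{Adv}^*=O\big(\varepsilon+\delta_{d+1}+F(\varepsilon d)\big).$$

*Proof.* Let $L=\varepsilon d$. Since $e^x\ge\sqrt x$, we always have $F(L)\ge\min\{L,\sqrt L\}/\sqrt n$. Let $a_j$ be the model trained on $z_1,\dots,z_j$ together with $n-j$ copies of a fixed dummy sample. The released model is $a_n$.

If $k\ge n/2$, define $Y(a)=\frac1k\sum_{i\le k}\xi(a,z_i)$. Otherwise, define $Y(a)=\frac1d\sum_{i>k}\xi(a,z_i)$. In both cases $\mathtt{Adv}=\mathbb EY(a_n)$ by (3).

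**Case 1: $k\ge n/2$ and $L\ge1$.** The model $a_k$ is a private function of $k$ IID samples. Apply Lemma 3.1 to it with $\lambda=s=\sqrt{L/k}\le1$, and pass to $a_n$ using (4):

$$\mathtt{Adv}\le\mu+s+e^L\Big(\frac{e^{-L}}{\sqrt{Lk}}+\delta\Big)+\delta_d=O\big(\varepsilon+\sqrt{L/n}\big)+\delta_{d+1}.$$

**Case 2: $k\ge n/2$ and $L<1$.** By (1), $\mathbb EY(a_k)\le\varepsilon+\delta$. Lemma 3.1 with $\lambda=k^{-1/2}$ and $s=0$ gives $\mathbb EY(a_k)_+=O(\varepsilon+\delta+n^{-1/2})$. Now (5) with $t=d$ yields $\mathtt{Adv}=O(\varepsilon+\delta_{d+1}+L/\sqrt n)$.

**Case 3: $k<n/2$ and $L<1$.** The model $a_0$ is independent of $S$. So $\mathbb EY(a_0)=0$, and pairwise independence gives $\mathbb EY(a_0)_+\le d^{-1/2}$. We have $\varepsilon n\le2L$ and $\delta_n\le\delta_{2d}\le(1+e)\delta_d$. Hence (5) with $t=n$ yields $\mathtt{Adv}=O(L/\sqrt n+\delta_d)$.

**Case 4: $k<n/2$ and $L\ge1$.** Here group privacy would cost $\delta_n$, which can be far larger than $\delta_{d+1}$. We avoid this by weighting each $\delta$ by a conditional tail bound. Set

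$$q_0=\min\{k',2\lceil L\rceil\},\qquad\alpha=\sqrt{q_0/n}\;e^{2+\varepsilon n/q_0}.$$

We have $q_0\le\min\{k,4L\}$. Also $\varepsilon n=L+\varepsilon k\le2L$, so $\varepsilon n/q_0\le L/k'+3/2$. Therefore $\alpha=O(F(L))$, and we may assume $\alpha\le1$.

For a fixed model $a$, define

$$g_j(a,z_1,\dots,z_j)=\mathbb E\big[(Y(a)-\alpha)_+\mid z_1,\dots,z_j\big]\in[0,1].$$

Let $q$ be even with $2\le q\le k-j$. Given $z_1,\dots,z_j$, any $q$ of the last $d$ samples have distribution $\mathcal D^q$. The conditional $q$th moment of $Y(a)$ therefore equals its IID value. Integrating Hoeffding's tail bound $2e^{-2dy^2}$ shows that this is at most $2(q/2)!\,(2d)^{-q/2}\le(q/n)^{q/2}$. Since $(y-\alpha)_+\le\alpha(y/\alpha)^q$,

$$g_j\le\alpha\big(\sqrt{q/n}\,/\alpha\big)^q.\tag{6}$$

Taking $q=q_0$ gives $g_0\le\alpha e^{-\varepsilon n}$.

For $j=k-i$ with $0\le i<k$, take $q=\min\{q_0,2\lfloor i/2\rfloor\}$. Then $g_{k-i}\le e^{-2q}$, by (6) if $q\ge2$ and trivially if $q=0$. Since $k'\ge i$ and $2\lceil L\rceil\ge\varepsilon n$, we have $q\ge\varepsilon i-1$. Thus $g_{k-i}\le e^{2-2\varepsilon i}$.

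Let $P_j=\mathbb E(Y(a_j)-\alpha)_+$. Given $z_1,\dots,z_j$, both $a_j$ and $a_{j-1}$ are independent of the later samples. Applying (4) to $g_j$ therefore gives $P_j\le e^\varepsilon P_{j-1}+\delta\|g_j\|_\infty$. Unrolling,

$$P_n\le\alpha+\delta_d+\delta\sum_{i\ge0}e^{\varepsilon(d+i)}e^{2-2\varepsilon i}=\alpha+\delta_d+\frac{e^2\,\delta\,e^{L+\varepsilon}}{e^\varepsilon-1}.$$

The last term is $O(\delta_{d+1})$ because $L\ge1$. Finally, $\mathtt{Adv}\le\alpha+P_n$. □

## 4 Replicating a $k$-wise Independent Training Set

A private algorithm can reveal a value that occurs in many of its input records. We show that, after attaching a tag to each sample, a learner can create such records from $k$-wise independent data.

Throughout this section $d\ge2$ and $r=d-1$. A *keyed population* is a pair $(W,X)$ of random variables with finite ranges, where $X\in\mathcal X^n$ is $k$-wise independent with common marginal $P$. The *key* $W\in\mathcal W$ may depend on $X$ arbitrarily. For example, it may be $X$ itself.

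### 4.1 The Replication Map

**Theorem 4.1** (Replication). *For every keyed population and every $\tau>0$, there are an integer $Q$, a random dataset $S\in(\mathcal X\times[Q])^n$, and a map $R$ from $(\mathcal X\times[Q])^n$ to multisets of $r$ elements of $\mathcal W\cup\{\bot\}$, such that:*

1. *$S$ is exactly $k$-wise independent, with marginal $\mathcal D=P\times\mathrm{Unif}[Q]$.*
2. *$R$ ignores order and maps all adjacent datasets to adjacent multisets.*
3. *If $\tilde X$ lists the first components of $S$, then $(R(S),\tilde X)$ is within total variation distance $\tau$ of $(\{W,\dots,W\},X)$.*

*Proof.* We may assume that $P$ has full support. Let $Q\to\infty$ through perfect squares. In this proof, implicit constants may depend on everything except $Q$.

**Step 1: A sparse codebook.** We use the deletion method for sparse hypergraphs [4]. Let $N=Q^{k+1/2}$ and $M=4r+2$. Independently for each $j\in[N]$, draw a copy $(W_j,X_j)$ of $(W,X)$ and attach $n$ independent uniform tags from $[Q]$ to the entries of $X_j$. Call the resulting dataset $c_j$.

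For $C\subseteq[N]$, let $U(C)$ be the set of tags occurring in the datasets $c_j$ with $j\in C$. Call $C$ *dense* if $1\le|C|\le M$ and

$$|U(C)|<n+(r+\tfrac12)(|C|-1).$$

The probability that $n\ell$ uniform tags take at most $u$ values is $O(Q^{u-n\ell})$. Both sides of the displayed inequality are multiples of $1/2$, and $n-r-\frac12=k+\frac12$. So a set of size $\ell$ is dense with probability $O(N^{-(\ell-1)}Q^{-1/2})$, and the expected number of dense sets is $O(NQ^{-1/2})$.

With probability $1-o(1)$, the following three properties hold:

- The set $\mathcal G$ of indices that lie in no dense set has size $(1-o(1))N$, by Markov's inequality.
- The empirical distribution of the pairs $(W_j,X_j)$ is $o(1)$-close to the distribution of $(W,X)$.
- On any $k$ coordinates, the empirical distribution of the $c_j$ is pointwise within a factor $1\pm Q^{-1/8}$ of $\mathcal D^k$. This follows from Chernoff's bound, since there are $O(Q^k)$ counts, each binomial with mean $\Omega(\sqrt Q)$.

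Fix a codebook with these properties.

**Step 2: Exact independence.** We correct the low-order marginals, following an idea of Alon et al. [1]. Let $h$ be the density of a uniformly chosen $c_j$ with respect to $\mathcal D^n$. Its Hoeffding components are

$$h^{=J}=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbb E_{\mathcal D^n}[h\mid z_I].$$

For $1\le|J|\le k$, Step 1 gives $|h^{=J}|\le2^kQ^{-1/8}$. Let $h_{\rm low}$ be the sum of these components, and let $\gamma=\|h_{\rm low}\|_\infty=o(1)$. Draw $S$ from the density

$$\frac{h+(\gamma-h_{\rm low})}{1+\gamma}.$$

This function is nonnegative, has mean 1, and has no components of orders $1,\dots,k$. That proves property 1. Since $\gamma-h_{\rm low}\ge0$, the distribution of $S$ is a mixture that gives weight $1/(1+\gamma)$ to a uniformly chosen $c_j$.

**Step 3: The map.** For a set $V$ of at most $n$ tags, and $C\subseteq\mathcal G$ with $|C|\le M$, define

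$$\Phi(C,V)=r|C|-|U(C)\setminus V|.$$

This is the deficiency in Hall's theorem when each codeword demands $r$ tags of its own outside $V$. We have $\Phi(\emptyset,V)=0$. A nonempty $C$ is not dense, so

$$\Phi(C,V)\le r-\tfrac12(|C|-1).\tag{7}$$

Let $v_j(V)$ be the maximum of $\Phi(C,V)$ over $C\subseteq\mathcal G\cap[j]$ with $|C|\le M$. By (7), these integers satisfy $0=v_0\le v_1\le\dots\le v_N\le r$, and every maximizer has at most $2r+1=M/2$ elements.

Give index $j$ exactly $u_j(V)=v_j(V)-v_{j-1}(V)$ *votes*. On a dataset with tag set $V$, the map $R$ outputs $u_j(V)$ copies of $W_j$ for each $j$, and pads with $\bot$ to size $r$.

**Step 4: Adjacency.** We claim that adding tags never removes a vote. Let $V\subseteq V'$, let $C$ attain $v_j(V)$, and let $C'$ attain $v_{j-1}(V')$. Then $|C\cup C'|\le M$, and

$$|U(C\cup C')\setminus V'|+|U(C\cap C')\setminus V|\le|U(C)\setminus V|+|U(C')\setminus V'|.$$

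To check this, consider one tag at a time. A tag in $V$ contributes nothing. A tag in $V'\setminus V$ that is counted on the left lies in $U(C)$. For tags outside $V'$, use $U(C\cup C')=U(C)\cup U(C')$ and $U(C\cap C')\subseteq U(C)\cap U(C')$.

It follows that

$$v_j(V)+v_{j-1}(V')\le\Phi(C\cup C',V')+\Phi(C\cap C',V)\le v_j(V')+v_{j-1}(V).$$

This says $u_j(V)\le u_j(V')$, as claimed.

Adding one tag raises each $\Phi(C,V)$, and hence the total number of votes $v_N$, by at most 1. So each of two adjacent datasets has the votes of their $n-1$ common samples, plus at most one more. After padding, the two multisets are adjacent. That proves property 2.

**Step 5: Decoding.** Let $j\in\mathcal G$ and $V=U(\{j\})$. Then $v_j(V)\ge\Phi(\{j\},V)=r$. If $C$ attains $v_{j-1}(V)$, then (7) gives

$$\Phi(C,V)+r=\Phi(C\cup\{j\},V)\le r,$$

so $v_{j-1}(V)=0$. Thus $R(c_j)$ consists of $r$ copies of $W_j$. Together with Steps 1 and 2, this proves property 3 for large $Q$. □

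The theorem would be false with more than $d+1$ copies. Take $W=X$ uniform over a large alphabet, and overwrite $z_1$ and the last $d$ samples with dummies. The resulting dataset is independent of $z_1$, so its image under $R$ is unlikely to contain $W$. But only $d+1$ entries have changed.

### 4.2 From Copies to an Attack

The learner replicates the key and then selects it privately, using a rule similar to private partition selection [6].

> **Algorithm 2: Learner with selection curve $\psi$**
> 1. Compute $R(S)$, and let $t_w$ be the multiplicity of each $w\in\mathcal W$.
> 2. Output $w$ with probability $\psi(t_w)$, and output $\bot$ with the remaining probability.

Given tests $f_w:\mathcal X\to\{0,1\}$ and $X=(x_1,\dots,x_n)$, write $Y_w=\frac1n\sum_if_w(x_i)-\mathbb E_Pf_w$.

**Lemma 4.1.** *Let $\psi:\{0,\dots,r\}\to[0,1]$ be nondecreasing and convex. Suppose that, for some $\eta\in(0,1)$,*

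$$\psi(t+1)-\psi(t)\le(e^\varepsilon-1)\min\{\psi(t),\eta\}+\delta\qquad(0\le t<r),\tag{8}$$

$$(|\mathcal W|-1)\psi(0)+\psi(r)\le1-\eta.\tag{9}$$

*Then $\mathtt{Adv}^*\ge(\psi(r)-\psi(0))\,\mathbb EY_W$.*

*Proof.* By convexity and $\sum_wt_w\le r$, the sum $\sum_w\psi(t_w)$ is at most the left side of (9). So Algorithm 2 is well defined and outputs $\bot$ with probability at least $\eta$.

When we pass to an adjacent dataset, at most one count rises and at most one falls, each by 1. An event that excludes $\bot$ gains probability only if it contains the key $w$ whose count rises. It then gains at most $(e^\varepsilon-1)\psi(t_w)+\delta$. An event that includes $\bot$ has probability at least $\eta$. It gains no more than the falling key loses, which is at most $(e^\varepsilon-1)\eta+\delta$. Hence the learner is $(\varepsilon,\delta)$-DP on all datasets.

On output $w$, the attack applies $f_w$ to the first component of $z$. On output $\bot$, it answers "non-member". By Theorem 4.1, the experiment is $k$-fair and the advantage is within $2\tau$ of

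$$\psi(0)\sum_w\mathbb EY_w+(\psi(r)-\psi(0))\,\mathbb EY_W.$$

For each fixed $w$ we have $\mathbb EY_w=0$. Let $\tau\to0$. □

Note that multiplying $\psi$ by a constant in $(0,1]$ preserves (8).

## 5 Lower Bounds on Membership Inference in $k$-Fair Experiments

### 5.1 Synthetic Population Distributions

We use three keyed populations. The last one needs $k$-wise independent bits that are occasionally very biased. For $\alpha=1-p$, such bounds are due to Peled et al. [13]. We obtain the range we need by combining duality with hypercontractivity, as O'Donnell and Zhao do [12].

**Lemma 5.1.** *For each $p\in(0,1/2]$ there is $c_p\in(0,1]$ with the following property. If $\sqrt{k/n}\le\alpha\le1-p$, then some $k$-wise independent distribution on $\{0,1\}^n$ with marginals $\mathrm{Ber}(p)$ is a mixture that gives $\mathrm{Ber}(p+\alpha)^n$ the weight*

$$\beta=\big(c_p\sqrt{k/n}\,/\alpha\big)^{k'}.$$

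*Proof.* Norms are taken under $\pi=\mathrm{Ber}(p)^n$. We use the following consequence of hypercontractivity [11, Chapter 10]: every polynomial $g$ of degree at most $k$ satisfies $\|g\|_2\le C_p^k\|g\|_1$, where $C_p$ depends only on $p$.

Let $\sigma^2=p(1-p)$, and let $\chi_J=\prod_{i\in J}(x_i-p)/\sigma$ be the orthonormal basis. Define the positive measure

$$\nu=\mathrm{Ber}(p+\alpha)^n+\omega\,\mathrm{Ber}(p-p\alpha)^n,$$

where $\omega=p^{-k}$ for odd $k$ and $\omega=0$ for even $k$. Then $\int\chi_J\,d\nu=(\alpha/\sigma)^{|J|}\big(1+\omega(-p)^{|J|}\big)$. This vanishes when $|J|=k$ is odd, and its absolute value is always at most $2p^{-k}(\alpha/\sigma)^{|J|}$. Since $n\alpha^2\ge k$,

$$\sum_{j\le k'}\binom nj\Big(\frac\alpha\sigma\Big)^{2j}\le\sum_{j\le k'}\frac{k^j}{j!}\Big(\frac{n\alpha^2}{k\sigma^2}\Big)^j\le e^k\Big(\frac{n\alpha^2}{k\sigma^2}\Big)^{k'}.$$

For small enough $c_p$, Cauchy–Schwarz, hypercontractivity and $k\le3k'/2$ now give $|\int g\,d\nu|\le\|g\|_1/\beta$ for all $g$ of degree at most $k$. By the Hahn–Banach theorem, there is $h$ with $\|h\|_\infty\le1/\beta$ and $\int gh\,d\pi=\int g\,d\nu$ for all such $g$.

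The measure $\beta\nu+(1-\beta h)\pi$ is nonnegative and dominates $\beta\,\mathrm{Ber}(p+\alpha)^n$. It agrees with $\pi$ on all polynomials of degree at most $k$, including constants. □

**Identifiers.** Let $X$ be uniform on $[K]^n$, let $W=X$, and let $f_w(x)$ indicate that $x$ occurs in $w$. Then $\mathbb EY_W\ge1-n/K$, which tends to 1 as $K\to\infty$.

**Group majorities.** Fix an integer $1\le\ell\le n$. Each sample independently has a uniform group in $[\ell]$ and a uniform sign. Let $B_g$ be the sum of the signs in group $g$. The key $W\in\{\pm1\}^\ell$ lists the signs of the $B_g$, with ties broken arbitrarily. The test $f_w$ accepts a sample in group $g$ if its sign is $w_g$.

With $s=n/\ell$, we have $\mathbb EB_g^2=s$ and $\mathbb EB_g^4\le s+3s^2\le4s^2$. Hölder's inequality gives $\mathbb E|B_g|\ge\sqrt s/2$, so

$$|\mathcal W|=2^\ell,\qquad\mathbb EY_W=\frac1{2n}\sum_g\mathbb E|B_g|\ge\frac14\sqrt{\ell/n}.\tag{10}$$

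**A hidden biased feature.** Each sample has $m$ binary features. The $m$ feature columns are drawn independently from the mixture of Lemma 5.1. The key is the index of the first column drawn from the component $\mathrm{Ber}(p+\alpha)^n$, or 0 if there is none. The test $f_w$ reads feature $w$, and $f_0=0$. Then

$$|\mathcal W|=m+1,\qquad\mathbb EY_W=\alpha\big(1-(1-\beta)^m\big).\tag{11}$$

### 5.2 A Matching Lower Bound

**Theorem 5.1** (Lower Bound). *For $2\le k\le n$, $0<\varepsilon\le1$ and $0\le\delta\le1$,*

$$\mathtt{Adv}^*=\Omega\big(\min\{1,\ \varepsilon+\delta_{d+1}+F(\varepsilon d)\}\big).$$

*Proof.* It suffices to match each of the three terms, capped at 1.

**IID data.** Take uniform samples from a large finite set. For each element of the set, release whether it occurs in $S$, flipping each answer independently with probability $1/(1+e^{\varepsilon/2})$. A replacement changes at most two true answers, so this is $(\varepsilon,0)$-DP. As the set grows, reading off the answer for $z$ has advantage tending to $\tanh(\varepsilon/4)=\Omega(\varepsilon)$. Publishing $S$ with probability $\delta$ similarly gives $\mathtt{Adv}^*\ge\delta$.

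If $d\le1$, then $\delta_{d+1}\le4\delta$ and $F(\varepsilon d)\le2\varepsilon$, and we are done. Assume now that $d\ge2$, and put $r=d-1$ and $L=\varepsilon r$. Then $\delta_{d+1}\le12\delta_r$ and $F(\varepsilon d)\le4F(L)$.

**The term $\delta_r$.** For $\delta>0$, use identifiers with $\eta=1/2$ and $\psi(t)=\min\{1,1/(2\delta_r)\}\,\delta_t$. Condition (8) follows from $\delta_{t+1}-\delta_t=(e^\varepsilon-1)\delta_t+\delta$. Condition (9) holds because $\psi(0)=0$ and $\psi(r)\le1/2$. Hence $\mathtt{Adv}^*\ge\min\{\delta_r,1/2\}$.

**The term $F(L)$.** Whenever $|\mathcal W|\le2e^L$, the curve $\psi(t)=e^{\varepsilon t-L}/6$ satisfies (8) and (9) with $\eta=1/2$. Thus

$$\mathtt{Adv}^*\ge\tfrac16(1-e^{-L})\,\mathbb EY_W.\tag{12}$$

Group majorities with $\ell=\lceil L\rceil$ give $\mathtt{Adv}^*=\Omega(\min\{L,\sqrt L\}/\sqrt n)$, by (10) and (12). This is $\Omega(F(L))$ if $L\le C_0k$, where $C_0=\max\{4,\ln(1/c_{1/2})\}$.

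If $L>C_0k$, then $k\le n/4$. Use a hidden biased feature with

$$p=\tfrac12,\qquad m=\lfloor e^L\rfloor,\qquad\alpha=\min\big\{\tfrac12,\ c_{1/2}\sqrt{k/n}\;e^{L/k'}\big\}.$$

Here $\alpha\ge\sqrt{k/n}$, so Lemma 5.1 applies. Also $\beta\ge e^{-L}$, so $m\beta\ge1/2$. By (11) and (12), $\mathtt{Adv}^*=\Omega(\alpha)=\Omega(\min\{1,F(L)\})$. □

Theorems 3.1 and 5.1 together prove (2).

### 5.3 A Sharp Threshold

**Theorem 5.2** (All or Nothing). *Let*

$$\Lambda=\min\big\{\ln(1+\varepsilon/\delta),\ \lfloor k/2\rfloor\ln(n/k)\big\},$$

*where the first term is infinite if $\delta=0$. Along any sequence of parameters with $2\le k\le n$, $\varepsilon\to0$ and $\Lambda\to\infty$,*

$$\mathtt{Adv}^*\to\begin{cases}0&\text{if }\ \limsup\ \varepsilon(n-k)/\Lambda<1,\\[2pt]1&\text{if }\ \liminf\ \varepsilon(n-k)/\Lambda>1.\end{cases}$$

*Proof.* First suppose that $\varepsilon d\le(1-\zeta)\Lambda$ for a fixed $\zeta>0$. We check that each term in Theorem 3.1 vanishes. For $\delta>0$, we have $\delta_{d+1}\le e(\delta/\varepsilon)(1+\varepsilon/\delta)^{1-\zeta}\to0$. If $\varepsilon d\le k$, then $F(\varepsilon d)\le e^{3/2}\sqrt\varepsilon$. Otherwise $k/n<\varepsilon$, and $F(\varepsilon d)\le(k/n)^{\zeta/2}\le\varepsilon^{\zeta/2}$.

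Now suppose that $\varepsilon d\ge(1+\zeta)\Lambda$, and fix $\eta\in(0,1/3)$. Given $\psi(0)$, define $\psi$ by equality in (8). This curve is nondecreasing and convex. After reaching $\eta$, it grows by at least $\varepsilon\eta$ per step. So if it reaches $\eta$ within $(1+o(1))\Lambda/\varepsilon$ steps, then eventually $\psi(r)\ge1$, and we can scale it down to any desired value of $\psi(r)$. By passing to subsequences, we may assume that the same term always attains the minimum in $\Lambda$.

If $\Lambda=\ln(1+\varepsilon/\delta)$, use identifiers and $\psi(0)=0$. Until the curve reaches $\eta$, it equals $\delta_t\ge\delta(e^{\varepsilon t}-1)/(2\varepsilon)$. It therefore reaches $\eta$ within $\lceil\Lambda/\varepsilon\rceil$ steps. Scale it so that $\psi(r)=1-\eta$. Lemma 4.1 gives $\mathtt{Adv}^*\ge1-\eta$.

If $\Lambda=\lfloor k/2\rfloor\ln(n/k)$, then $\ln(n/k)\ge d/n$ implies $\lfloor k/2\rfloor/n\le\varepsilon$, so $k/n\to0$. Use a hidden biased feature with $p=\eta$, $\alpha=1-\eta$ and $m=\lceil\beta^{-1}\ln(1/\eta)\rceil$. Then

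$$\ln m=\Lambda+O_\eta(k)=(1+o(1))\Lambda.$$

Starting from $\psi(0)=\eta/m$, the curve reaches $\eta$ within $\lceil(\ln m)/\varepsilon\rceil$ steps. Scale it so that $\psi(r)=1-2\eta$, which ensures (9). Lemma 4.1 and (11) give $\mathtt{Adv}^*\ge(1-3\eta)(1-\eta)^2$.

In both cases, $\eta$ was arbitrary. □

The construction is also effective at ordinary parameter values.

**Corollary 5.1.** *For $\varepsilon=1$, $\delta=10^{-5}$, $n\ge18$ and $k=n-16$, we have $\mathtt{Adv}^*\ge0.9$.*

*Proof.* Here $r=15$. Take $\eta=0.1$, $\psi(0)=0$ and equality in (8). Then $\psi(9)=\delta_9<0.1$ and $\psi(10)=\delta_{10}>0.128$. Each later step adds more than $0.171$, so $\psi(15)>0.9$. Scale to $\psi(15)=0.9$ and apply Lemma 4.1 to identifiers. □

## 6 Discussion

### 6.1 What Stronger Fairness Provides

Table 2 lists three consequences of (2) for pure DP.

**Table 2: Worst-case advantage for $\delta=0$ and $1/n\le\varepsilon\le1$**

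| Order of fairness ($k\ge2$) | $\mathtt{Adv}^*$ |
|---|---|
| $n-k\le\sqrt n+\varepsilon n$ | $\Theta(\varepsilon)$ |
| $\varepsilon n\le k\le0.99n$ | $\Theta(\sqrt\varepsilon)$ |
| $k\le\varepsilon n$ | $\Theta\big(\min\{1,\sqrt{k/n}\,e^{\varepsilon n/k'}\}\big)$ |

Raising the order of fairness from $\varepsilon n$ to $0.99n$ improves the guarantee by only a constant factor. For $2\le k=o(n)$, Theorem 5.2 places the critical budget at $\varepsilon\sim\lfloor k/2\rfloor\ln(n/k)/n$. Fairness of any fixed order therefore improves the $1/n$ scaling suggested in [9] by only a logarithmic factor.

Approximate DP is much more fragile. Take $n=10\,000$, $\varepsilon=1$ and $\delta=10^{-5}$. By Corollary 5.1, any $9\,984$ members can be exactly IID while the advantage approaches 0.9, almost twice the bound (1).

### 6.2 Limitations

Our upper bound applies to every private learner in an exactly $k$-fair experiment. The lower bounds use very large sample spaces and learners that search a codebook. They show what the DP parameters alone can guarantee, and they do not show that a standard training algorithm leaks this much on natural data. We do not treat $\varepsilon>1$ or optimize the constants in (2).

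## 7 Related Work

### 7.1 Privacy Guarantees with Dependent Data

The advantage (3) is an expected generalization gap, so (2) also describes how well DP algorithms generalize from $k$-wise independent samples. The IID theory appears in [2, 7].

For pure DP, Dwork et al. [7] bound max-information by $O(\varepsilon n)$ under any distribution. Combined with moment bounds for limited independence (see [15]), this gives Case 4 of Theorem 3.1 when $\delta=0$. It does not capture the improvement as $k$ approaches $n$, and no such max-information bound holds for approximate DP [5, 14].

Kontorovich et al. [10] prove tight generalization bounds in terms of *Gibbs dependence*, which measures how much the other samples reveal about a given one. This quantity can be nearly 1 already for $k=n-1$, where our bound is $O(\varepsilon+\delta)$. The later version of [9] studies mixture models and identical samples, for which the likelihood ratio bound degrades to $e^{n\varepsilon}$.

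### 7.2 Private Algorithms on Codes

The constructions closest to ours are those of De [5] and Rogers et al. [14], who use well-separated datasets to make approximately private algorithms reveal their input. Applied to a Reed–Solomon code, this idea already shows that protection can fail at some $d=O(\ln(1/\delta)/\varepsilon)$ for small $\delta$.

Decoding to a unique codeword uses at most half of the code's distance. The general extension theorem of Borgs et al. [3] similarly doubles $\varepsilon$. Either loss would change the exponents in (2) and move the threshold. Theorem 4.1 avoids the loss by sharing votes among several codewords while preserving adjacency. To our knowledge, this map, the characterization (2) and the sharp threshold are new.

## 8 Conclusion

For fairness of every order $k\ge2$ and for $\varepsilon\le1$, we have determined the worst-case membership advantage under DP up to constant factors. Under pure DP, the IID guarantee keeps its order of magnitude while $n-k=O(\sqrt n+\varepsilon n)$. Under approximate DP, it can fail when $n-k$ is a constant that depends only on the privacy parameters. Requiring large groups of members to resemble non-members is therefore not enough to justify the IID bound.
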